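# The Price of Budget Normalization in Budget-Constrained LLM Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that answers $n$ questions with large language models (LLMs) under one budget must decide how fast to spend. TREACLE shows its policy only the remaining budget per remaining question, and uses one trained policy for all budgets. We determine what this normalization costs on a fixed workload with one LLM and i.i.d. questions of known mean price, half easy and half hard. Regret is the expected number of correct answers lost against the offline knapsack, at the worst budget. A policy that also sees how many questions remain achieves regret $O(\log^2 n)$. We prove that every policy that sees only the current question and the normalized budget has regret $\tilde\Omega(n^{1/5})$, even if it is designed for this workload and this $n$. If its decision on each question changes at most $H\ge1$ times as the normalized budget varies, the best possible regret is $\tilde\Theta(n^{1/5}+(n/H)^{1/3})$. In particular, a ReLU network of fixed size has regret $\tilde\Omega(n^{1/3})$.

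## 1 Introduction

Users of LLMs often have one budget for a long list of questions. Money spent on a hard question today is unavailable for an easy one tomorrow, so a querying policy has to track its finances. TREACLE, proposed by Zhang et al. [1], does this through the *normalized remaining budget*: the remaining budget divided by the number of remaining questions and by the average price of a query. Its other state features describe the current question and the responses to it. The authors report that a single trained policy stays close to an offline knapsack solution across budgets.

Normalization discards information. A surplus of 1% with a million questions left is safe to spend, while the same surplus with a hundred questions left is within the noise. The two situations have the same state. This raises a question that no choice of training method can avoid: ***How close to the offline knapsack can a policy get if it knows its budget only in normalized form?***

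We answer it, up to logarithmic factors, for one simple workload with known mean price, in the worst case over budgets.

- **A lower bound for every normalized policy.** Any randomized, measurable function of the current question and the normalized budget has regret $\tilde\Omega(n^{1/5})$. Adding the number of remaining questions to the state reduces this to $O(\log^2 n)$.
- **A policy that attains the bound.** It places many small *traps* along the normalized budget axis. They hold the state in place early in the run and are rarely visited when they would be harmful.
- **The trade-off with policy complexity.** With at most $H$ decision changes per question, the optimal regret is $\tilde\Theta(n^{1/5}+(n/H)^{1/3})$. Policies that are monotone in the normalized budget have optimal exponent $1/3$. Reaching $1/5$ takes about $n^{2/5}$ changes.

After reviewing earlier work (§2), we define the model (§3), state the results (§4) and conclude (§5). Appendix A contains the proofs.

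## 2 Related Work

The closest work is on online knapsack and multi-secretary problems. Arlotto and Gurvich [2] obtain bounded regret for finitely many item values using only the budget ratio. They conclude that this ratio is a sufficient state for near-optimal policies in their setting. Ratio-based thresholds also give logarithmic regret for regular continuous distributions [3, 4].

Particular ratio-based rules are known to fail. Frequent re-solving of the fluid relaxation can have regret of order $\sqrt n$ [5]. Besbes, Kanoria and Kumar [6] show that the certainty-equivalent rule fails when the value distribution has a gap, and repair it with a time-dependent margin around the gap. For two separated uniform distributions and unit prices, J. Zhang [7] proves that every online policy has regret $\Omega(\log^2 n)$. Our workload is this two-cluster example with random prices. To our knowledge, no earlier result separates *all* ratio-based policies from time-dependent ones by a power of $n$, or determines their best rate.

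**Table 1: Regret bounds and the information they use.**

| | Values | Budget information | Regret |
|---|---|---|---|
| [2] | finitely many | ratio | $O(1)$ |
| [3, 4] | regular, no gap | ratio | $O(\log n)$ |
| [6, 7] | two uniform clusters | ratio and time | polylogarithmic |
| **This work** | two uniform clusters | ratio, best monotone policy | $\tilde\Theta(n^{1/3})$ |
| **This work** | two uniform clusters | ratio, best policy | $\tilde\Theta(n^{1/5})$ |

The theory in [1] concerns the order of the cascade and response consistency, and does not examine the budget feature. The effects of hiding the remaining time or budget from an agent have been studied empirically [8, 9].

Our proofs borrow two ideas. Charging regret to single decisions is the compensated coupling of Vera and Banerjee [10]. The last step of the lower bound adapts the classical $\exp(-\Theta(n^{1/3}))$ survival probability of a one-dimensional walk among obstacles, which goes back to Donsker and Varadhan [11].

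## 3 Problem Statement

We use the problem of [1] with one model-prompt pair. The LLM is deterministic and its responses are cached, so re-queries are free and change nothing. The only decision is whether to query or skip.

**Workload.** Questions are indexed by the number remaining, $t=n,\dots,1$. Question $t$ reveals a difficulty $z_t$, uniform on $[-\frac12,\frac12]$, and a price $c_t$, uniform on $[\frac12,\frac32]$. These variables are all independent. They stand for the embedding and the token count. A query is answered correctly with probability $c_t\,v(z_t)$, where

$$v(z)=\tfrac13\left(\mathbf 1[z<0]+\tfrac12-z\right)$$

is the cost-normalized accuracy. A question is *easy* if $z<0$ and *hard* otherwise. The *plain rule* queries exactly the easy questions, and spends $\frac12$ per question on average.

**Budget and regret.** Let $b_t$ be the budget on reaching question $t$, with $b_n=B$. A requested query is carried out only if $c_t\le b_t$. Since the mean price is 1, the normalized budget is $b_t/t$. We center it:

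$$x_t=b_t/t-\tfrac12 .$$

The offline knapsack sees all pairs $(z_t,c_t)$ in advance and maximizes the total of $c_tv(z_t)$ within budget $B$. We let it take fractions of questions, which adds at most 1 to its value. Define

$$R_n(\pi)=\sup_{B\ge0}\Big(\mathbb E[\text{offline value}]-\mathbb E[\text{correct answers of }\pi]\Big).$$

**Definition 1.** A *normalized policy* requests a query when $\pi(z_t,c_t,x_t,\omega_t)=1$. Here $\pi$ is a measurable $\{0,1\}$-valued function and the $\omega_t$ are fresh i.i.d. random seeds. The function may depend on $n$ and on the workload, but not on $B$.

This is the information in TREACLE's state when the average price is known and the response history concerns the current question.

**Definition 2.** A normalized policy has *at most $H$ switches* if, for every $(z,c,\omega)$, the map $x\mapsto\pi(z,c,x,\omega)$ changes value at most $H$ times. We allow $H=\infty$, which imposes no restriction.

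A policy that is monotone in $x$ has at most one switch. The action scores of a ReLU network are piecewise linear in $x$, so the architecture alone bounds the number of switches of its greedy policy.

## 4 Main Results

All statements concern the workload of §3 and sufficiently large $n$. The letters $C$ and $\gamma$ denote positive absolute constants.

***(1) What is possible when the number of remaining questions is visible?*** The rule of [6] carries over to our workload and serves as the baseline.

**Proposition 1** (after [6])**.** Some policy that sees $t$ as well as $(z_t,c_t,x_t)$ has $R_n\le C\log^2n$.

The bounds below therefore also hold with the optimal online policy in place of the offline knapsack.

***(2) How much must a normalized policy lose?***

**Proposition 2.** For $1\le H\le\infty$, every normalized policy with at most $H$ switches satisfies

$$R_n(\pi)\ \ge\ \gamma\,\frac{n^{1/5}+(n/H)^{1/3}}{\log^{10}n}.$$

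The intuition is as follows. Suppose the regret is $L$, and consider a surplus $x\approx d$ slightly below $1/L$. With $1/d^2$ questions left, this surplus is within the noise, and spending it on hard questions would lose about $1/d>L$ answers. So the policy must hold back at many such values of $x$.

With $n$ questions left, holding back loses about $d^2$ per question. The policy can try to steer $x_t$ away from these values, but steering also costs accuracy. The best compromise costs about $(nd^2)^{1/3}$, as for a random walk among obstacles. This forces $L^3$ to be at least about $n/L^2$.

***(3) Can this loss be attained?***

**Proposition 3.** For $1\le H\le\infty$, there is a deterministic normalized policy with at most $H$ switches such that, simultaneously for all $m\le n$,

$$R_m(\pi)\ \le\ C\big(n^{1/5}+(n/H)^{1/3}\big)\log^4n .$$

For $H=1$ it is monotone in the normalized budget.

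At most small values of $|x|$, this policy follows the plain rule, so $x_t$ drifts away from zero. The exceptions are traps of many sizes, arranged like the gaps of a Cantor set. Early in the run the steps of $x_t$ are tiny, and a nearby trap captures it. Inside a trap the policy spends at almost the right rate. Late in the run the steps are large, and $x_t$ spends little time in traps because their total length is small.

## 5 Conclusions

On a fixed workload with one LLM, the budget feature of TREACLE forces polynomial regret, whatever the training method. The best exponent is $1/3$ for boundedly many switches and $1/5$ without restriction. One additional input, the number of remaining questions, makes the regret polylogarithmic.

**Limitations.** The bounds are asymptotic and do not predict losses at the test sizes of [1]. We report no experiments. The hard budget depends on the policy, so the lower bound does not cover retraining for each budget. We treat the mean price as known, whereas [1] estimates it online, and our proofs use the density of the prices. We do not claim that this workload gives the largest possible separation.

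# Appendix

## A Proofs

Constants may change from line to line, and subscripts show what they depend on. We write $a\lesssim b$ for $a\le Cb$, $|A|$ for Lebesgue measure, and $\bar x$ for $x$ clipped to $[-\frac12,\frac12]$. Put $\Lambda=\lceil C_0\log n\rceil$, with $C_0$ a large absolute constant.

If $q_t\in\{0,1\}$ indicates a query, then

$$x_{t-1}=x_t+\frac{\xi_t}{t-1},\qquad \xi_t=\tfrac12+x_t-c_tq_t,\qquad |\xi_t-x_t|\le1. \tag{1}$$

We divide a run of length $m\le n$ into at most $\Lambda$ *epochs* $T/2<t\le T$, where $T=m,\lfloor m/2\rfloor,\dots$. For large $T$ we have $T/3\le t-1\le T$, and a step from $|x|\le\frac13$ has length at most $4/T$. If $G'=g$ is Lipschitz between $x$ and $x+y$, then

$$G(x+y)-G(x)=g(x)y+y^2\int_0^1(1-s)\,g'(x+sy)\,ds. \tag{2}$$

### A.1 How is regret charged to single decisions?

At state $(t,b)$, let $V(\beta)$ be the fractional knapsack value of the $t-1$ later questions with budget $\beta$. Let $Z(\beta)$ be the least $z$ such that the later questions of difficulty at most $z$ cost more than $\beta$ in total. Put $Z(\beta)=\frac12$ if there is no such $z$. Then $V$ is concave, with right derivative $v(Z(\beta))$.

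Including the current question $(z,c)$, the offline value is the maximum of $sv(z)+V(b-s)$ over $0\le s\le\min(c,b)$. Skipping and querying fall short of this maximum by

$$\int_0^{\min(c,b)}\big(v(z)-v(Z(b-s))\big)^+ds\quad\text{and}\quad\int_0^{c}\big(v(Z(b-s))-v(z)\big)^+ds,$$

respectively. Call this the *loss* of the decision. By telescoping, the regret at any budget is the expected sum of the losses.

**Lemma 1.** Let $b\ge\frac32$ and $x=b/t-\frac12$.

(a) For $\beta\in[b-\frac32,b]$ and $s>0$, we have $\mathbb P(|Z(\beta)-\bar x|\ge s)\le Ce^{-\gamma ts^2}$. This also holds if $Z$ is computed from all $t$ questions.

(b) If $|u|\le\frac12$ and $ux\ge0$, then querying exactly when $z\le u$ has expected loss
$$\lesssim (u-\bar x)^2+1/t+|u|e^{-\gamma t\bar x^2}.$$

(c) Fix $K\ge0$, and let $|x|\le\frac18$ and $t\ge C_K$. Each of the following has conditional expected loss at least $\gamma_K$:

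- skipping an easy question when $x\ge-K/\sqrt t$;
- querying a hard question when $x\le K/\sqrt t$;
- skipping a question with $z\le-\frac14$.

*Proof.* (a) The total price of the questions with difficulty at most $z$ has mean within 1 of $t(z+\frac12)$. If $|Z-\bar x|>s$, this total deviates from its mean by at least $ts-\frac32$ at one of the points $z=\bar x\pm s$. Apply Hoeffding's inequality. The case $ts<3$ is absorbed in $C$.

(b) The integrand in the loss vanishes unless $z$ lies between $u$ and $Z=Z(b-s)$. Integrating over such $z$ gives at most $(u-Z)^2+|u|\,\mathbf 1[uZ\le0]$. If $u\ne0$ and $uZ\le0$, then $|Z-\bar x|\ge|\bar x|$. Now use (a).

(c) The total price of the later easy questions has mean $(t-1)/2$ and variance $\frac7{24}(t-1)$. By the central limit theorem, with probability at least $\gamma_K$ it is at most $b-\frac32$ in the first case, and exceeds $b$ in the second. The integrand is then at least $\frac13$ throughout. In the third case, (a) gives $Z\ge-\frac3{16}$ with probability at least $\frac12$. ∎

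**Proof of Proposition 1.** Query when $z_t\le\bar x_t\,\mathbf 1[|\bar x_t|\ge\sqrt{\Lambda/t}]$. By Lemma 1(b), step $t$ loses $\lesssim\Lambda/t$ in expectation while $b_t\ge\frac32$. Afterwards the remaining offline value is at most 1. Sum over $t$. ∎

We also need estimates for the total spending of a fixed threshold rule.

**Lemma 2.** Let $p\in[\frac13,\frac23]$. Let $\Sigma_k$ be a sum of $k$ independent variables, each uniform on $[\frac12,\frac32]$ with probability $p$ and zero otherwise. For measurable $A$:

(a) $\mathbb P(\Sigma_k\in A)\le(2/3)^k+C|A|/\sqrt{k+1}$.

(b) $|\mathbb P(\Sigma_k\in A)-\mathbb P(\Sigma_k+s\in A)|\le C(1+|s|)/\sqrt{k+1}$.

(c) If $k\ge1$ and $A$ lies within $K\sqrt k$ of $kp$, then $\mathbb P(\Sigma_k\in A)\ge(\gamma_K|A|-C_K)/\sqrt k$.

*Proof.* Given that $N\ge1$ terms are nonzero, $\Sigma_k$ has a log-concave density of variance $N/12$. Such a density is unimodal and bounded by $C/\sqrt N$. Hence a shift by $s$ changes the law by at most $C|s|/\sqrt N$ in total variation. Parts (a) and (b) follow from $\mathbb P(N=0)\le(2/3)^k$ and $\mathbb E[1/(N+1)]\le3/(k+1)$.

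For (c), we may assume that $k$ is large in terms of $K$, by enlarging $C_K$. The Berry–Esseen theorem gives a constant $r=r(K)$ with $\mathbb P(y-r\le\Sigma_k\le y)\ge\gamma_Kr/\sqrt k$ for all $y\in A$. So $\mathbb P(\Sigma_k+U\in A)\ge\gamma_K|A|/\sqrt k$ for an independent $U$ uniform on $[0,r]$. Remove $U$ using (b). ∎

### A.2 How much must a normalized policy lose?

Fix a normalized policy with at most $H$ switches, and set

$$L=\Lambda^2+R_n(\pi),\qquad \ell=\lceil L\Lambda^4\rceil,\qquad d=1/\ell,\qquad \eta=\Lambda^{-5}.$$

We may assume $L\le n^{1/3}$, since otherwise Proposition 2 holds.

For $d\le|x|\le2d$, let $f(x)$ be the probability that $z$ lies strictly between $0$ and $x$ and that $\pi(z,c,x,\omega)$ agrees with the plain rule. Put $f=0$ elsewhere. Thus $0\le f\le2d$, and $f$ measures how much of a surplus or deficit the policy ignores. Lemma 3 shows that $f$ cannot be small on average, and Lemma 4 shows that this is expensive.

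**Lemma 3.** $\int f\ge8\eta d^2$.

*Proof.* Suppose not. Run the policy from $B=n/2$. Let $\tau=A_0\ell^2<n$, where $A_0$ is a large even constant.

**Step 1: $|x_\tau|<2d$ with probability at least $\frac12$.** Stop the process when $|x_t|\ge2d$ or $t=\tau$. Until then every query is affordable. Fix an epoch with $T>\tau$, and define

$$\tilde f(x)=T\int_{|y-x|\le5\Lambda/T}f(y)\,dy\le20\Lambda d,\qquad \kappa=\sqrt T+Td\Lambda^{-3/2}.$$

Let $g=0$ on $(-\infty,d]$, and on $[d,\infty)$ let $g$ solve

$$g'=\kappa(1-g)-162\,\Lambda T\tilde f g .$$

Then $0\le g\le1$. Put $G(x)=\int_{-\infty}^xg$. Integrating the equation and using $\int\tilde f\le80\Lambda\eta d^2$ gives

$$0\le(x-d)^+-G(x)\le\int_d^\infty(1-g)\lesssim\frac{1+\Lambda^2T\eta d^2}{\kappa}\lesssim\frac\kappa T. \tag{3}$$

We now bound the drift of $G(x_t)$. Let $\psi(x)=T\int_{|y-x|\le4\Lambda/T}f(y)g(y)\,dy$. We have $|g'|\le\kappa+C\Lambda^2Td\,g$ and $\Lambda^3d\le1/\Lambda$. So on any interval of length $10\Lambda/T$,

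$$\sup g\le2\inf g+20\Lambda\kappa/T .$$

For $|x'-x|\le4/T$ this gives $\psi(x)\le\tilde f(x')\big(2g(x')+20\Lambda\kappa/T\big)$, and therefore

$$g'(x')\le2\kappa-81\Lambda T\psi(x).$$

Whatever the policy does, $\frac19\le\mathbb E\xi_t^2\le2$ given the past, because $|\xi_t|\ge\frac12-2d$ when $c_t\ge1$. For $d\le x_t<2d$,

$$\mathbb E\xi_t=\mathbb E\big[c_t(\mathbf 1[z_t\le x_t]-q_t)\big]\le\tfrac32\big(f(x_t)+p_t\big),$$

where $p_t$ is the conditional probability of skipping an easy question. Set $p_t=0$ when $x_t<d$. By (1) and (2), the conditional drift of $G(x_t)$ is at most

$$\frac9{2T}\Big(f(x_t)g(x_t)+p_t-\Lambda\psi(x_t)\Big)+\frac{18\kappa}{T^2}. \tag{4}$$

The next sums run over the steps of the epoch taken before stopping. Lemma 1(c) gives $\mathbb E\sum p_t\lesssim L$. We claim that

$$\mathbb E\sum f(x_t)g(x_t)\le\Lambda\,\mathbb E\sum\psi(x_t)+Cd\Lambda L. \tag{5}$$

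Suppose that the last query before step $t$ was at a step $s\le t+\Lambda$ of the same epoch. Then $x_t=(b_s-c_s)/t-\frac12$. This point lies within $4\Lambda/T$ of $x_s$, and has density at most $T$ given the history before step $s$. So the conditional mean of $fg$ at this point is at most $\psi(x_s)$. Each $s$ is paired with at most $\Lambda$ values of $t$, which gives the first term of (5).

Every other step is among the first $\Lambda$ of the epoch or follows $\Lambda$ consecutive skips. With probability at least $1-1/n$, a given block of $\Lambda$ questions contains one with $z\le-\frac14$. By Lemma 1(c), the expected number of these other steps is $\lesssim\Lambda L$. Each contributes at most $2d$, which proves (5).

By (3)–(5), the expectation of $(x_t-d)^+$ for the stopped process grows by $\lesssim(\kappa+L)/T$ over the epoch. Summing over epochs, its final value is

$$\lesssim\ d/\sqrt{A_0}+d/\sqrt\Lambda+Ld^2 .$$

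This is at most $d/4$ when $A_0$ and $n$ are large. Hence the process stops at $x\ge2d$ with probability at most $\frac14$. The same argument applies to $-x_t$, with $p_t$ the probability of querying a hard question. This completes Step 1.

**Step 2: from any state with $|x_\tau|<2d$, the remaining expected loss is $\gtrsim\ell$.** The constant $A_0$ is now fixed. The set $E=\{x\in[d,2d]:f(x)\le d/2\}$ has measure at least $d/2$. At each point of $E$, the policy queries a hard question with probability at least $d/2$.

Let $h_t(b)$ be the expected number of times $s\in(\tau/2,t]$ with $x_s\in E$, when the plain rule runs from $b_t=b$ without a budget constraint. It has three properties.

- At the given state, $h_\tau(b_\tau)\ge\gamma_1\tau$ for a constant $\gamma_1>0$. This is Lemma 2(c), applied for each $s\in(\tau/2,3\tau/4]$.
- By Lemma 2(b), $|h_t(b)-h_t(b-c)|\le C\sqrt\tau$ for $0\le c\le\frac32$.
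- By Chebyshev's inequality, $h_t(b)\le\gamma_1\tau/2$ when $|b-t/2|>K\sqrt\tau$, for a large constant $K$.

Run $\pi$ until $|b_t-t/2|>K\sqrt\tau$ or $t=\tau/2$. Let $N_E$ count its visits to $E$, and let $N_{\rm dev}$ count its deviations from the plain rule. We have

$$h_t(b)=\mathbf 1[b/t-\tfrac12\in E]+\mathbb E\,h_{t-1}(b-c\mathbf 1[z<0]).$$

Telescoping this identity along the run gives

$$\gamma_1\tau/2\le\mathbb EN_E+C\sqrt\tau\,\mathbb EN_{\rm dev}\le(2\ell+C\sqrt\tau)\,\mathbb EN_{\rm dev}.$$

So $\mathbb EN_{\rm dev}\gtrsim\ell$. Each deviation occurs at $|x_t|\le2K/\sqrt t$, so Lemma 1(c) charges it a constant loss.

The two steps give $L\gtrsim\ell\ge L\Lambda^4$, a contradiction. ∎

**Lemma 4.** If $\int f\ge8\eta d^2$, then $n/H\lesssim L^3\Lambda^{23}$ and $n\lesssim L^5\Lambda^{50}$.

*Proof.* Assume $\int_d^{2d}f\ge4\eta d^2$. Otherwise the same proof applies on $[-2d,-d]$. Since $f\le2d$, the set $\{x\in[d,2d]:f(x)\ge2\eta d\}$ has measure at least $\eta d$. It is contained in

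$$F=\{x\in[d,2d]:f(x)\ge\eta d\}.$$

**Step 1: comparison with a free random walk.** Take any $a\in[d,2d]$ and the budget $B=n(\frac12+a)$. Compute $V$ and $Z$ from all $n$ questions. Let $S$ be the total price of the questions with $z_t\le a$, so that $\mathbb ES=B$. Concavity gives $V(B)\ge V(S)+v(Z(B))(B-S)$. By Lemma 1(a),

$$\mathbb E\big(v(Z(B))-v(a)\big)^2\lesssim1/n+e^{-\gamma nd^2}\lesssim1/n .$$

The Cauchy–Schwarz inequality now gives $\mathbb EV(B)\ge\mathbb EV(S)-C$.

Call step $t$ a *mismatch* if $q_t\ne\mathbf 1[z_t\le a]$. Since the policy spends at most $B$,

$$\mathbb EV(S)-\mathbb E\sum_tq_tc_tv(z_t)\ \ge\ \mathbb E\sum_tc_t|v(z_t)-v(a)|\,\mathbf 1[\text{mismatch}].$$

Let $\mu_t$ be the probability of a mismatch given the past and $c_t$. We have $c|v(z)-v(a)|\ge|z-a|/6$. The integral of $|z-a|$ over a set of measure $\mu$ is at least $\mu^2/4$. Therefore

$$\mathbb E\sum_t\mu_t^2\lesssim L. \tag{6}$$

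Consider the steps $t=n-j$ with $0\le j<n/4$, during which all queries are affordable. Let $\mathbb P$ be the law of the pairs $(c_t,q_t)$ under $\pi$, and $\mathbb P_a$ their law under the rule "query when $z_t\le a$". The two conditional query probabilities differ by at most $\mu_t$. The chain rule and (6) give

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_a)\le5\,\mathbb E\sum_t\mu_t^2\lesssim L.$$

Write $X_j=x_{n-j}=a+W_j/(n-j)$, where $W_j$ is $j(\frac12+a)$ minus the spending so far. Under $\mathbb P_a$, the process $W$ is a centered random walk with bounded steps.

Let $N$ count the $j<n/4$ with $X_j\in F$ and $|X_j-a|\le\eta d/2$. At such a step a mismatch has probability at least $\eta d/2$. So (6) and Jensen's inequality give $\mathbb EN\lesssim L\ell^2/\eta^2$. Every event $\mathcal A$ satisfies

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_a)\ge\mathbb P(\mathcal A)\log\frac1{\mathbb P_a(\mathcal A)}-\log2 .$$

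With Markov's inequality, this yields an absolute constant $C_1$ such that

$$\mathbb P_a\big(N\le C_1L\ell^2/\eta^2\big)\ge e^{-C_1L}\qquad\text{for every }a\in[d,2d]. \tag{7}$$

**Step 2: finitely many switches.** Let $H<\infty$. On $[d,2d]$, the function $f$ is an average of indicators. Each changes at most $H+1$ times, and vanishes unless $0<z<2d$. So $f$ has total variation at most $4dH$ there.

Divide $[d,2d]$ into $M=\lceil8H/\eta^2\rceil$ equal cells. At least $8H/\eta$ cells contain a point with $f\ge2\eta d$. Fewer than $4H/\eta$ have oscillation above $\eta d$. Hence some cell lies inside $F$. Let $a$ be its center, and put $j_0=\lceil C_1L\ell^2/\eta^2\rceil$.

If $j_0\ge n/4$, the first claim is immediate. Otherwise the event in (7) requires $\max_{j\le j_0}|W_j|\ge nd/(4M)$. By Hoeffding's maximal inequality,

$$e^{-C_1L}\le2\exp\big(-\gamma(nd/M)^2/j_0\big).$$

This gives $n/H\lesssim L\ell^2/\eta^3\lesssim L^3\Lambda^{23}$.

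**Step 3: arbitrary policies.** With $C_2$ a large constant, put

$$h=\ell/n,\qquad m=\lceil C_2L/\eta^3\rceil,\qquad k=3\Lambda m,\qquad r=\lceil8k/\eta\rceil\lesssim L\Lambda^{21}.$$

We may assume $rh\le\eta d/2$. Otherwise $n<2r\ell^2/\eta$, and the second claim holds.

Tile $[d,2d]$ by half-open cells of length $h$, discarding any remainder. Call a cell *good* if $F$ fills at least a fraction $\eta/2$ of it. There are at least $\eta d/(2h)-1$ good cells. Taken in order, they form at least $\eta d/(8kh)$ disjoint groups of $2k$, so one group spans a length at most $rh$. Let $a$ be the right endpoint of its $k$-th cell. We work under $\mathbb P_a$.

Start a *trial* whenever $j\le n/8$, no trial is running, and $X_j$ lies in one of these $2k$ cells. End it after $\ell^2$ steps, or as soon as $X$ is farther than $\Lambda h$ from $X_j$. Its *score* is $\ell^{-2}$ times the number of its steps that land in the intersection of $F$ with the starting cell. Scores lie in $[0,1]$, and their sum is at most $N/\ell^2$.

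For $i\le\ell^2$,

$$X_{j+i}-X_j=\frac{W_{j+i}-W_j+i(X_j-a)}{n-j-i},\qquad |i(X_j-a)|\le\ell .$$

Landing in that intersection therefore means that $W_{j+i}-W_j$ lies in a given subset of $[-2\ell,2\ell]$ of measure at least $\eta\ell/4$. Since $\eta\ell\ge\Lambda$, Lemma 2(c) gives this probability $\gtrsim\eta$ for $\ell^2/2\le i\le\ell^2$. The trial ends early with probability at most $2e^{-\gamma\Lambda^2}$. So each score has conditional mean at least $\gamma\eta$.

Give score 1 to trials that never start. By the Chernoff bound for adapted $[0,1]$-valued variables, the first $m$ scores sum to at least $\gamma\eta m/2$, except with probability $e^{-\gamma\eta m/8}$. For large $C_2$, this sum exceeds $C_1L/\eta^2$, and the exceptional probability is at most $\frac12e^{-C_1L}$.

The steps of $X$ are shorter than $h$. If $X$ leaves $[a-rh,a+rh]$ by time $n/8$, it visits $k$ of the selected cells. A trial meets at most $2\Lambda+1$ cells before its end, so at least $m$ trials start. By (7), $X$ must therefore stay in this interval until time $n/8$ with probability at least $\frac12e^{-C_1L}$.

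Staying requires $|W_j|\le r\ell$ throughout. In each block of $r^2\ell^2$ steps, independently, $W$ moves by more than $2r\ell$ with probability at least $\gamma$, by the Berry–Esseen theorem. Thus

$$\tfrac12e^{-C_1L}\le\exp\big(-\gamma\lfloor n/(8r^2\ell^2)\rfloor\big),$$

and $n\lesssim Lr^2\ell^2\lesssim L^5\Lambda^{50}$. ∎

**Proof of Proposition 2.** Lemmas 3 and 4 give $L\gtrsim(n^{1/5}+(n/H)^{1/3})/\Lambda^{10}$. The term $\Lambda^2$ in the definition of $L$ is negligible against this bound. ∎

### A.3 Can this loss be attained?

In this subsection, $L$ is the least power of two that is at least $\max\{n^{1/5},(n/H)^{1/3}\}$, and $\alpha=L^{-2}$. Note that $n\alpha^2\le L$.

**Traps.** Divide $[\alpha,1/L)$ into bands $[D,2D)$ with $D=\alpha,2\alpha,\dots,1/(2L)$. Put

$$\Delta_D(T)=\frac{64\Lambda^2L}{DT}.$$

In each band, start with the whole band and repeat the following operation. From every remaining interval of length at least $\Delta_D(n)$, remove the middle fraction $LD/\Lambda$. Each removed interval is a *trap*. Its upper $\frac1{64}$ is its *wall*, and the rest is its *ramp*.

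For $T\le n$, a trap is *$T$-deep* if it was removed from an interval of length at least $\Delta_D(T)$. Its wall then has length at least $\Lambda/(\alpha T)$. Every trap is $n$-deep, so every wall has length at least $\Lambda/L^3$.

**Policy.** Query when $z\le u(x)$, where $u$ is odd and, for $x\ge0$,

$$u(x)=\begin{cases}\bar x-\alpha&\text{on ramps and on }[1/L,\infty),\\ x+\alpha&\text{on walls},\\ 0&\text{otherwise.}\end{cases}$$

Then $xu(x)\ge0$ and $|u(x)|\le\min\{2|x|,\frac12\}$. The mirror images of traps are also called traps.

The removal takes at most $\Lambda$ rounds, so the traps in band $D$ have total length at most $LD^2$. Hence

$$|\text{traps}\cap[-X,X]|\le3LX^2\qquad\text{for all }X>0. \tag{8}$$

Band $D$ has at most $2D/\Delta_D(n)$ traps, so there are at most $n/(\Lambda^2L^3)$ traps in all. If there are none, $u$ is nondecreasing and the policy has at most one switch. This is the case when $H=1$. Otherwise each trap adds at most six switches, and the total is at most $n/L^3\le H$.

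Fix $m\le n$ and a budget. Let $x_t$ follow (1) under this rule *without* the budget constraint. This process agrees with the real one until $b_t<\frac32$, after which the real one loses at most 1.

Let $\Phi$ be the set $\{\alpha\le|x|<1/L\}$ with the traps removed. Outside $\Phi$ we have $|u(x)-\bar x|\le\alpha$. By Lemma 1(b), the regret is

$$\lesssim\ L+\mathbb E\sum_tx_t^2\,\mathbf 1[x_t\in\Phi]+\mathbb E\sum_t|u(x_t)|\,e^{-\gamma t\bar x_t^2}. \tag{9}$$

The first sum is the cost of reaching a trap. The second includes the cost of visiting traps late in the run.

**Lemma 5.** $\mathbb E\sum_tx_t^2\,\mathbf 1[x_t\in\Phi]\lesssim L\Lambda^3$.

*Proof.* The steps with $t<\Lambda L^3$ contribute at most $\Lambda L$. It suffices to bound each epoch with $T\ge\Lambda L^3$ by $CL\Lambda^2$, conditionally on $x_T$.

We treat $\Phi_+=\Phi\cap(0,\infty)$. The argument for $-x_t$ is the same, because we use only (1), the oddness of $u$, and the following conditional moments, valid for $|x|\le2/L$:

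$$\mathbb E\xi=x-u(x),\qquad \mathbb E\xi^2\le\tfrac13,\qquad \mathbb E(\xi^+)^2\ge\tfrac19,\qquad \mathbb E(\xi^-)^2\ge\tfrac19 .$$

Indeed, the last three moments tend to $\frac7{24},\frac18,\frac16$ as $x\to0$.

**Step 1: a submartingale.** Put $\theta=\alpha T$. Let $g=0$ on $x<0$, and $g=1$ on $[0,1/L)$ outside the traps. Let $g$ decay exponentially at rate $\theta$ along each ramp and along $[1/L,\infty)$. Along each wall let it grow at rate $63\theta$, so that it returns to 1. Put $G(x)=\int_{-\infty}^xg$. The function $G$ increases by at most $2/\theta$ across any trap, and by $1/\theta$ across $[1/L,\infty)$. We claim that

$$\mathbb E[G(x_{t-1})-G(x_t)\mid x_t=x]\ \ge\ \frac{x\,\mathbf 1[x\in\Phi_+]}{3T}-e^{-\Lambda}. \tag{10}$$

The bound $4/T$ on the step length is less than $\alpha$, less than half of any wall, and less than the distance from $\alpha$ to any trap or to $1/L$.

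First let $\alpha\le x\le2/L$. Within one step, $g$ changes by a factor $e^{O(\alpha)}$, which lies in $[\frac12,\frac43]$. Also $g'\ge-\theta g$. By (2) and $\theta/(t-1)\le3\alpha$, the drift is at least

$$\frac{g(x)}{t-1}\Big(x-u(x)-\tfrac23\alpha\Big).$$

Outside the walls $x-u(x)\ge\alpha$, and (10) follows. In a wall, $x-u(x)=-\alpha$. However, all steps in at least one direction stay in the wall, where $g'=63\theta g$. Since $\theta/(t-1)\ge\alpha$, this adds at least $\frac{63}{36}\alpha$ inside the parentheses, which makes the drift nonnegative.

For $x\le0$, the function $G$ is at its minimum. For $0<x<\alpha$, it equals $x^+$ within one step and $\mathbb E\xi\ge0$, so Jensen's inequality applies. For $x>2/L$, one step decreases $G$ by at most $G(\infty)-G(2/L-3/T)\le e^{-\Lambda}$, because $\theta/L\ge\Lambda$. This proves (10).

**Step 2: deep walls are not crossed.** Let $[p,q)$ be the wall of a $T$-deep trap, so that $\theta(q-p)\ge\Lambda$. Suppose $x_T\le p$, and let $\chi(x)=\min\{1,e^{\theta(x-q)}\}$. Inside the wall,

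$$\mathbb Ee^{\theta\xi/(t-1)}\le1-\frac{\theta\alpha}{t-1}+\frac23\cdot\frac{\theta^2}{3(t-1)^2}\le1 ,$$

so $\chi$ has nonpositive drift. On $[q,\infty)$ it is at its maximum. After a step from below $p$ it is at most $2e^{-\Lambda}$. By optional stopping, the process reaches $[q,\infty)$ by the end of the epoch with probability at most $3Te^{-\Lambda}$.

**Step 3: a deep trap is nearby.** Let $\beta=64\Lambda^2L/T$ and $y=\max\{x_T,\alpha,\sqrt\beta\}$. Let $q$ be the upper end of the first $T$-deep trap contained in $[y,\infty)$, or $q=\infty$ if there is none.

Removing only the $T$-deep traps from band $D$ leaves intervals shorter than $\beta/D$. Every band with $D\ge\sqrt\beta$ contains such a trap. So $[y,q)$ meets at most two bands. It is covered by at most two of these leftover intervals, together with at most two further pieces, each a trap or $[1/L,\infty)$. It follows that

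$$G(q)-G(y)\le4\beta/y+4/\theta,$$

and that every point of $\Phi_+$ below $q$ is at most $\rho=\min\{4y,1/L\}$.

Also $y\,(G(y)-G(x_T))\le\alpha^2+\beta$, since the left side vanishes unless $y=\max\{\alpha,\sqrt\beta\}$. Sum (10) over the epoch, and use Step 2 and $0\le G\le1$. This gives

$$\mathbb E\sum x_t^2\,\mathbf 1[x_t\in\Phi_+]\le3T\rho\big(G(q)-G(x_T)\big)+1\lesssim T\Big(\alpha^2+\beta+\frac1{L\theta}\Big)\lesssim L\Lambda^2 . \qquad∎$$

**Lemma 6.** $\mathbb E\sum_t|u(x_t)|\,e^{-\gamma t\bar x_t^2}\lesssim L\Lambda^4$.

*Proof.* States with $|x_t|\ge1/L$ contribute at most

$$\sum_t\sup_{s\ge1/L}se^{-\gamma ts^2}\lesssim\sum_tt^{-1/2}e^{-\gamma t/(2L^2)}\lesssim L .$$

At all other states, $u=0$ outside the traps. Fix $t$ and let $X=\sqrt{\Lambda/t}$. A trap state with $|x_t|>X$ contributes at most $1/n$. It remains to bound $\mathbb P(x_t\in A)$, where $A=\text{traps}\cap[-X,X]$. Consider the last

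$$k=\min\{m-t,\ \lfloor t/(128\Lambda^3)\rfloor\}$$

steps before state $t$, conditionally on $x_{t+k}$.

Put $S_s=sx_s$. Then $S_{s-1}=S_s-u(x_s)+\zeta_s$, where the $\zeta_s$ are bounded martingale differences. By Azuma's inequality and a union bound, all sums $\sum_{i=t+1}^s\zeta_i$ with $s\le t+k$ have absolute value at most $tX$, except with probability $1/n$. If this holds and $x_t\in A$, then $|u(x_s)|\le2|S_s|/t$ gives

$$\max_s|S_s|\le2tX+\frac{2k}t\max_s|S_s| .$$

So $|x_s|\le4X$ and $|u(x_s)|\le8X$ throughout these steps. Up to an error of $1/n$, we may therefore bound $\mathbb P(x_t\in A)$ for the process whose threshold is clipped to $[-8X,8X]$ during these steps.

Let $Q$ be the likelihood ratio of its $k$ payments with respect to those of the plain rule, whose law we call $\mathbb P_0$. Under $\mathbb P_0$, each factor of $Q$ is $1\pm2u$ with equal conditional probabilities. Hence

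$$\mathbb E_0Q^\Lambda\le\exp\big(2\Lambda^2\cdot64X^2k\big)\le e .$$

Splitting according to whether $Q\le e$ gives

$$\mathbb P(x_t\in A)\le e\,\mathbb P_0(x_t\in A)+e^{2-\Lambda}+1/n .$$

On $A$ we have $|u|\le\min\{2X,\frac12\}$. By Lemma 2(a) and (8),

$$\mathbb E\big[|u(x_t)|\,\mathbf 1[x_t\in A]\big]\lesssim\frac{L\Lambda^{3/2}}{\sqrt{t(k+1)}}+\Big(\frac23\Big)^k+\frac1n .$$

Finally, $(k+1)^{-1/2}\le(m-t+1)^{-1/2}+\sqrt{128\Lambda^3/t}$. Summed over $t\le m$, the first term is $\lesssim L\Lambda^4$ and the others are $\lesssim\Lambda^3$. ∎

**Proof of Proposition 3.** The policy above has at most $H$ switches and is monotone when $H=1$. By (9) and Lemmas 5 and 6, its regret is $\lesssim L\Lambda^4$ for every $m\le n$ and every budget. ∎
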